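# Exact sufficient variable selection at the oracle rate by a subset search with product kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-stage procedure of Yang, Yin and Zhang (2019) targets the set $\mathcal D^*$ of predictors that are not independent of the response and the other predictors taken together. Its screening theorem needs leave-one-out HSIC correlations, computed with all $p$ predictors, of order $n^{-\nu}$ with $\nu<1/2$. These correlations can decay exponentially in $p$. We show that it suffices to have the signal that an oracle would see after deleting the predictors outside $\mathcal D^*$. Our estimator is the largest set whose members all pass a leave-one-out test within that set. For nonrandom mixtures of products of $[0,1]$-valued kernels, it equals $\mathcal D^*$ with high probability once the oracle HSIC covariances exceed a constant multiple of $(\ln p)/n$. No sparsity or moment condition is needed. For a suitably scaled kernel and nondegenerate marginals, the same holds for the oracle HSIC correlations, and the order is optimal when $1\le|\mathcal D^*|\le p^{1-\varepsilon}$. Given exact knockoffs, a variant recovers the active set itself under an analogous signal condition. The price is a search over subsets, which takes exponential time in the worst case.

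*AMS subject classifications:* primary 62H20; secondary 62G20, 62C20.

*Keywords:* Decoupling; Hilbert–Schmidt independence criterion; Minimax rate; Sufficient variable selection.

## 1. Introduction

When predictors greatly outnumber observations, a common first step is to rank them by their marginal association with the response. This was proposed for linear models by Fan and Lv [8]. Model-free versions use distance correlation [13] or the Hilbert–Schmidt independence criterion (HSIC) [1, 11]. Marginal rankings can miss an active predictor that is independent of the response on its own.

Building on [22], Yang, Yin and Zhang [21] addressed this problem by scoring $X_\alpha$ with its HSIC correlation $u_\alpha^*$ against $(Y,\mathbf X_{-\alpha})$. Let $\mathcal D^*$ be the set of predictors with a positive score, and let $s=|\mathcal D^*|$. Their Theorem 2 assumes bounded universal kernels and
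$$\min_{\alpha\in\mathcal D^*}u^*_\alpha\ge 2cn^{-\nu},\qquad 0<\nu<1/2. \tag{1}$$
It gives sure screening, and shows that the sample scores rank $\mathcal D^*$ first with probability $1-O\{p\exp(-c_1n^{1-2\nu})\}$. The framework has since been developed for other measures and for categorical responses [20, 23].

Condition (1) is restrictive because irrelevant predictors enter the kernel. For the product Gaussian kernel of [21], with standard normal predictors outside $\mathcal D^*$, we show that $u_\alpha^*\le(5/9)^{(p-s)/4}$. In that case (1) allows only $O(\ln n)$ predictors to be discarded. The related loss of power of kernel tests in high dimensions is studied in [24, 25].

One remedy is to optimize over the predictors in the kernel, as in Song et al. [16]. For a binary response and noise variables independent of the signal, Liu and Ruan [14] do so at a cost linear in $p$. Their guarantee for a pure interaction of order $s$ needs $n$ of order $p^{2(s-1)}\ln p$. Comminges and Dalalyan [5] search over subsets in a smooth regression model, with signal measured in $L^2$. Their Bonferroni thresholds contain a term $d\ln(p/d)/n$, where $d$ bounds the number of relevant variables.

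In this paper we show that, for HSIC with product kernels, the search costs only a factor $\ln p$, whatever the value of $s$. Let $h_\alpha^\circ$ and $u_\alpha^\circ$ be the HSIC covariance and correlation between $X_\alpha$ and $(Y,\mathbf X_{\mathcal D^*\setminus\{\alpha\}})$. These oracle quantities do not involve the irrelevant predictors. Theorem 1 gives exact recovery of $\mathcal D^*$ in two main cases:

- $\min h_\alpha^\circ\ge C(\ln p)/n$, for any nonrandom mixture of products of $[0,1]$-valued kernels;
- $\min u_\alpha^\circ\ge C(\ln p)/n$, for the scaled kernel of Section 2.2 and nondegenerate marginals.

For these kernels, the oracle signal thus replaces the signal in (1), the range of $\nu$ becomes $[0,1)$, and the exponent $n^{1-2\nu}$ becomes $n^{1-\nu}$. We know of no earlier guarantee of this kind. The new procedure is computationally more expensive than that of [21].

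The main new tool is a joint tail bound for the leave-one-out scores of irrelevant predictors (Lemma 1). Several ingredients are borrowed. The paired HSIC estimator and its sign symmetry are from Schrab et al. [15]. Decoupling by a random subset goes back at least to Bourgain and Tzafriri [3]. Choosing a largest self-consistent set is familiar from multiple testing [2] and $k$-core graph alignment [6]. Counting candidate sets by their overlap with the truth follows Wainwright [19].

Section 2 defines the procedure, and Section 3 states its properties. Section 4 gives three analytical examples, and Section 5 discusses limitations. Proofs are in the Appendix.

We write $X_0=Y$ and $\mathbf W=(X_0,X_1,\ldots,X_p)$, and $\mathbf W'$ is an independent copy of $\mathbf W$. The data are $n\ge4$ iid copies of $\mathbf W$. A *kernel* is a measurable, symmetric, positive semidefinite function with values in $[0,1]$ and a separable feature space. From Section 2 on, $C$ denotes an absolute constant that may change from line to line.

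## 2. Methodology

### 2.1. Sufficient variable selection

A set $S\subseteq\{1,\ldots,p\}$ is *sufficient* if $Y\perp\!\!\!\perp\mathbf X\mid\mathbf X_S$. The smallest sufficient set, when it exists, is the *active set* $\mathcal D$. The target of the one-stage procedure in [21] is
$$\mathcal D^*=\{\alpha\ge1: X_\alpha\text{ is not independent of }(Y,\mathbf X_{-\alpha})\}.$$
Factoring out one coordinate at a time shows that the predictors outside $\mathcal D^*$ are mutually independent, and jointly independent of $(Y,\mathbf X_{\mathcal D^*})$. This follows from the definition and is not an assumption. In particular, $\mathcal D^*$ is sufficient and contains $\mathcal D$.

### 2.2. HSIC correlation

For a bounded symmetric function $F$, put
$$\dot F(w,w')=F(w,w')-\mathrm EF(w,\mathbf W')-\mathrm EF(\mathbf W,w')+\mathrm EF(\mathbf W,\mathbf W').$$
Define $H(F,G)=\mathrm E(\dot F\dot G)=\mathrm E(\dot FG)$, with both functions evaluated at $(\mathbf W,\mathbf W')$, and let $H(F)=H(F,F)$. Then $H^{1/2}$ is a seminorm and $H(F)\le\mathrm EF^2$. The HSIC correlation is $\mathrm{HR}(F,G)=H(F,G)/\{H(F)H(G)\}^{1/2}$. Throughout, $0/0=0$.

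For positive semidefinite $F$ and $G$, the number $H(F,G)$ is the squared Hilbert–Schmidt norm of the cross-covariance of their feature maps [11]. Write $G_1\succeq G_2$ if $G_1-G_2$ is positive semidefinite. It follows that
$$F\succeq0,\quad G_1\succeq G_2\quad\Longrightarrow\quad H(F,G_1)\ge H(F,G_2). \tag{2}$$

Let $L_j$ be a kernel acting on coordinate $j$. For each nonempty $S\subseteq\{1,\ldots,p\}$ and $\alpha\in S$, we use
$$K_S=\int\prod_{j\in S\cup\{0\}}k_{S,j,\omega}\,\mu_S(d\omega),\qquad K_{S,\alpha}=\int\prod_{j\in (S\cup\{0\})\setminus\{\alpha\}}k_{S,j,\omega}\,\mu_S(d\omega). \tag{3}$$
Here $\mu_S$ is a probability measure, and $k_{S,j,\omega}$, abbreviated $k_j$, is a kernel acting on coordinate $j$. The class contains Gaussian kernels with arbitrary coordinatewise bandwidths, and their mixtures. Two cases without mixing will be singled out. Both have $L_j=\exp\{-(x_j-x_j')^2/2\}$.

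- The *product Gaussian kernel* has $k_j=L_j$. This is the product kernel of [21].
- The *scaled kernel* has $k_j=\exp\{-(1-L_j)/|S|\}$. This is a Gaussian kernel on the coordinate feature maps, with bandwidth $|S|^{1/2}$.

Set $h_\alpha(S)=H(L_\alpha,K_{S,\alpha})$ and $u_\alpha(S)=\mathrm{HR}(L_\alpha,K_{S,\alpha})$, so that $0\le h_\alpha(S)\le u_\alpha(S)\le1$. Taking $S=\{1,\ldots,p\}$ gives $h_\alpha^*$ and $u_\alpha^*$. Taking $S=\mathcal D^*$ gives the oracle signals $h_\alpha^\circ$ and $u_\alpha^\circ$.

**Proposition 1.** *Let $\alpha\in\mathcal D^*$. For both kernels above, $h_\alpha^\circ>0$. For the scaled kernel, $u_\alpha^*\le15u_\alpha^\circ$. For the product Gaussian kernel,*
$$h_\alpha^*\le h_\alpha^\circ,\qquad u_\alpha^*\le u_\alpha^\circ\prod_{j\ge1,\ j\notin\mathcal D^*}\frac{\mathrm EL_j}{(\mathrm EL_j^2)^{1/2}}.$$

Each factor in the product equals $(5/9)^{1/4}$ when $X_j$ is standard normal. Appending independent noise variables to a fixed model therefore destroys (1), while the oracle signals remain positive constants.

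### 2.3. Algorithm

Let $m=\lfloor n/2\rfloor$, and pair $\mathbf W_i$ with $\mathbf W_i'=\mathbf W_{m+i}$ for $i\le m$. For $i\ne l$, define
$$\Delta_{il}F=\tfrac12\{F(\mathbf W_i,\mathbf W_l)-F(\mathbf W_i,\mathbf W_l')-F(\mathbf W_i',\mathbf W_l)+F(\mathbf W_i',\mathbf W_l')\}.$$
The estimator of [15] is
$$\hat H(F,G)=\frac1{m(m-1)}\sum_{i\ne l}\Delta_{il}F\,\Delta_{il}G,\qquad \hat H(F)=\hat H(F,F).$$
It is unbiased, because $\Delta_{il}F=\Delta_{il}\dot F$ and the cross terms have mean zero.

We normalize it in a particular way. For $R\subseteq S$, let
$$M_{S,R}=\int k_0\prod_{j\in R}(2k_j-1)\,\mu_S(d\omega).$$
This function takes values in $[-1,1]$ and involves only $Y$ and $\mathbf X_R$. Let $\mathrm E_R$ denote the average over all $R\subseteq S$. Since $k_j$ is the average of $1$ and $2k_j-1$,
$$\mathrm E_RM_{S,R}=K_S,\qquad 2\,\mathrm E_R\{M_{S,R}\mathbf 1(\alpha\notin R)\}=K_{S,\alpha}. \tag{4}$$
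The score of $X_\alpha$ within $S$ is
$$T_\alpha(S)=\frac{\sqrt{m(m-1)}\;\hat H(L_\alpha,K_{S,\alpha})}{8\sqrt{\hat v(S)}},\qquad \hat v(S)=\mathrm E_R\hat H(M_{S,R}). \tag{5}$$

**Maximal sufficient variable selection**

1. Choose a threshold $t\ge1$, for example $t=3\ln(np)$.
2. Call $S$ *self-supporting* if $T_\alpha(S)\ge t$ for every $\alpha\in S$. The empty set qualifies.
3. Return a self-supporting set $\hat{\mathcal D}$ of the largest cardinality.

Without mixing, $\hat v(S)$ has a closed form. If $M,M'$ and $k_j,k_j'$ are the values of $M_{S,R}$ and $k_j$ at two pairs of observations, then
$$\mathrm E_R(MM')=k_0k_0'\prod_{j\in S}\{k_jk_j'+(1-k_j)(1-k_j')\}.$$
Checking one set then takes $O(n^2|S|)$ operations.

## 3. Theoretical properties

We use the following conditions.

**(C1)** The kernels have the form (3) and do not depend on the sample.

**(C2)** $H(L_j)\ge\kappa>0$ for all $j\in\mathcal D^*\cup\{0\}$.

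Condition (C1) does not restrict the distribution of $\mathbf W$. Condition (C2) concerns only the marginal laws, and is used only for statements about correlations. Some such condition is unavoidable. If $Y=X_\alpha$ is Bernoulli with mean $n^{-2}$ and the other predictors are zero, then $u_\alpha^*=u_\alpha^\circ=1$, but the whole sample is zero with probability at least $1-1/n$.

For $s\ge1$, define
$$\beta=\sup_{w,w'}\operatorname{var}_R\{M_{\mathcal D^*,R}(w,w')\},\qquad \sigma^2=H(K_{\mathcal D^*})+\beta\le2.$$
Our main result is as follows.

**Theorem 1.** *There are absolute constants $C,C_1,C_2,C_3$ with the following property. Assume (C1), let $t\ge1$, and suppose that one of these conditions holds:*

*(a) $h_\alpha^\circ\ge C_1(t/n)(\sigma+t/n)$ for all $\alpha\in\mathcal D^*$;*

*(b) $h_\alpha^\circ\ge C_2t/n$ for all $\alpha\in\mathcal D^*$;*

*(c) the scaled kernel is used, (C2) holds, and $u_\alpha^\circ\ge C_3t/(\kappa n)$ for all $\alpha\in\mathcal D^*$.*

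*Then*
$$\Pr(\hat{\mathcal D}=\mathcal D^*)\ge1-Cp(s+1)e^{-t}.$$

A threshold of order $\ln p$ is enough, although $2^p$ sets compete. Part (c) assumes no lower bound on the multivariate denominator $H(K_{\mathcal D^*,\alpha})$, which may tend to zero as $s$ grows. In the parametrization of [21], the theorem reads as follows.

**Corollary 1.** *Fix $c>0$ and $\nu\in[0,1)$. Assume either (C1) and $\min_{\alpha\in\mathcal D^*}h_\alpha^\circ\ge cn^{-\nu}$, or the scaled kernel, (C2) with fixed $\kappa$, and $\min_{\alpha\in\mathcal D^*}u_\alpha^\circ\ge cn^{-\nu}$. For a sufficiently small $c_1>0$, the threshold $t=c_1n^{1-\nu}$ gives*
$$\Pr(\hat{\mathcal D}=\mathcal D^*)\ge1-O\{p(s+1)\exp(-c_1n^{1-\nu})\}.$$
*If $\ln p=o(n^{1-\nu})$, the threshold $t=3\ln(np)$ also gives $\Pr(\hat{\mathcal D}=\mathcal D^*)\to1$.*

By Proposition 1, condition (1) implies the hypothesis of Corollary 1 for the scaled kernel under (C2). It does so for the product Gaussian kernel when the denominators of $u_\alpha^*$ are bounded away from zero. Under (1) with such denominators, the better exponent alone would follow from standard U-statistic bounds (Lemma 2). The substance of Theorem 1 is that the oracle signal suffices.

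The key step is the next inequality. It bounds the scores of irrelevant predictors as if they were independent and subexponential, although each is computed using the others.

**Lemma 1.** *Under (C1), for every nonempty $S$ and every $J\subseteq S\setminus\mathcal D^*$,*
$$\mathrm E\cosh\Big\{\sum_{\alpha\in J}T_\alpha(S)\Big\}\le2^{|J|}.$$

It yields a guarantee that needs no signal condition.

**Theorem 2.** *Assume (C1), and let $r\ge1$ be an integer. With probability at least $1-16p(s+1)^re^{-t}$, every self-supporting set $S$ satisfies either $S\subseteq\mathcal D^*$ or*
$$r\,|S\setminus\mathcal D^*|<\min\big(|S\cap\mathcal D^*|,\ |\mathcal D^*\setminus S|\big).$$

On this event, any self-supporting set has false discovery proportion below $1/(r+1)$, even if a heuristic found it from the same data. If such a set contains $\mathcal D^*$, it equals $\mathcal D^*$.

Next we show that the rate in Theorem 1 cannot be improved, even for screening.

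**Theorem 3.** *Use the scaled kernel. Let $1\le s\le d<p-s+1$ and $0<\delta\le1/700$. For every rule $\check{\mathcal D}$ selecting at most $d$ predictors, there is a normal law with standard marginals such that $|\mathcal D^*|=s$, $u_\alpha^\circ\ge h_\alpha^\circ\ge\delta$ for all $\alpha\in\mathcal D^*$, and*
$$\Pr(\mathcal D^*\subseteq\check{\mathcal D})\le\frac{350n\delta+\ln2}{\ln\{(p-s+1)/d\}}.$$

For exact selection one may take $d=s$. Hence, when $s\le p^{1-\varepsilon}$ for a fixed $\varepsilon>0$ and $p\to\infty$, a sample size of order $(\ln p)/\delta$ is necessary and sufficient at oracle signal level $\delta$.

Theorem 1 also covers the two kinds of signal used by the two-stage procedure of [21]. Let $Z$ label $q$ nonrandom slices of $Y$, each of probability $1/q$, and let $I(y,y')$ indicate that $y$ and $y'$ lie in the same slice. Let $h_{\alpha,z}^\circ$ be $H(L_\alpha,\prod_{j\in\mathcal D^*\setminus\{\alpha\}}L_j)$ computed given $Z=z$.

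**Corollary 2.** *Use $K_{S,\alpha}=(L_0+I+I\prod_{j\in S\setminus\{\alpha\}}L_j)/3$. The conclusion of Theorem 1 holds if every $\alpha\in\mathcal D^*$ satisfies $H(L_\alpha,L_0)\ge3C_2t/n$ or $\sum_zh_{\alpha,z}^\circ\ge6C_2q^2t/n$.*

When inactive predictors are correlated, $\mathcal D^*$ can be much larger than $\mathcal D$. If the law of $\mathbf X$ is known, the model-X knockoffs of Candès et al. [4] allow us to target $\mathcal D$ directly.

**(C3)** The set $\mathcal D$ exists. Each observation comes with a vector $\tilde{\mathbf X}$, independently across observations, such that $\tilde{\mathbf X}\perp\!\!\!\perp Y\mid\mathbf X$ and the law of $(\mathbf X,\tilde{\mathbf X})$ is invariant under exchanging any $X_\alpha$ with $\tilde X_\alpha$.

In $\Delta_{il}L_\alpha$, replace $X'_{i\alpha},X'_{l\alpha}$ by $\tilde X_{i\alpha},\tilde X_{l\alpha}$, and leave the rest of (5) unchanged. With $\phi$ and $\psi$ the feature maps of $L_\alpha$ and $K_{\mathcal D,\alpha}$, put
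$$\tilde h_\alpha=\tfrac14\big\|\mathrm E[\{\phi(X_\alpha)-\phi(\tilde X_\alpha)\}\otimes\psi(\mathbf W)]\big\|^2.$$

**Theorem 4.** *Under (C1) and (C3), Theorem 1(a), Theorem 1(b) and Theorem 2 hold for the modified procedure, with $\mathcal D$, $|\mathcal D|$ and $\tilde h_\alpha$ in place of $\mathcal D^*$, $s$ and $h_\alpha^\circ$. For the product Gaussian and scaled kernels, $\tilde h_\alpha>0$ whenever $\alpha\in\mathcal D$ and $(\mathbf X_{\mathcal D},\tilde X_\alpha)$ has an everywhere positive density.*

For instance, let $\mathbf X\sim\mathcal N(0,\Sigma)$ with $\Sigma_{jl}=\rho^{|j-l|}$, $|\rho|<1$, as in Example 1 of [21]. The eigenvalues of $\Sigma$ exceed some $\lambda>0$ for all $p$, so we may take normal knockoffs with $\operatorname{cov}(\mathbf X,\tilde{\mathbf X})=\Sigma-\lambda I_p$. For a fixed $\mathcal D$ and a fixed law of $Y$ given $\mathbf X_{\mathcal D}$, the $\tilde h_\alpha$ are positive constants. The active set is then recovered exactly, with probability tending to one, whenever $\ln p=o(n)$.

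## 4. Examples

**Example 1 (the procedure has to change).** Let $\mathbf X\sim\mathcal N(0,I_p)$ and $Y=\operatorname{sign}(X_1X_2)+\epsilon$, where $\epsilon$ is independent and standard normal. Then $\mathcal D=\mathcal D^*=\{1,2\}$. By Proposition 1 and Corollary 1, our procedure is consistent with either kernel when $\ln p=o(n)$.

Let $\mathbf x_j,\mathbf y\in\mathbb R^n$ be the data columns, and put $\mathbf G_{-\alpha}=\sum_{j\ge1,\,j\ne\alpha}\mathbf x_j\mathbf x_j^\top$.

**Proposition 2.** *In this model, suppose that a rule keeps $X_\alpha$ exactly when $(\mathbf x_\alpha,\mathbf y,\mathbf G_{-\alpha})$ lies in a measurable set depending only on $n$ and $p$. If $p/n^2\to\infty$, then $\Pr(X_1\text{ is kept})-\Pr(X_3\text{ is kept})\to0$.*

Such a rule has the sure screening property only if it keeps a fraction $1-o(1)$ of all predictors on average. This covers fixed thresholds for the marginal, one-stage and sliced statistics of [21], based on Euclidean distances or on Gaussian kernels with any common bandwidth. It does not cover kernels that use an estimated covariance matrix.

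**Example 2 (more relevant predictors than observations).** Let $(Y,\mathbf X_{\mathcal D^*})$ be normal with standard marginals and all correlations equal to $s^{-1/2}$, where $4\le s\le p^{1-\varepsilon}$. Let the other predictors be standard normal. For the scaled kernel, the Appendix shows that $u_\alpha^\circ\ge s^{-1/2}/C$. By Theorem 1(c), a sample size of order $\sqrt s\ln p$ suffices, and the Appendix shows that this order is necessary. It can be far below $s$, the order needed to detect any single one of the correlations.

**Example 3 (bounded kernels are not enough).** Let $\mathbf X$ be uniform on $\{-1,1\}^p$ and $Y=\prod_{j\in\mathcal D^*}X_j$. The kernels
$$L_\alpha=(1+x_\alpha x_\alpha')/2,\qquad K_{S,\alpha}=\Big(1+yy'\prod_{j\in S\setminus\{\alpha\}}x_jx_j'\Big)\Big/2$$
give $h_\alpha^\circ=1/4$ for every $s$. Given the predictors, the responses take at most $2^n$ values. The success probability of any rule, averaged over all sets $\mathcal D^*$ of size $s$, is therefore at most $2^n/\binom ps$. So Theorem 1(b) fails, for every procedure, if the product structure in (C1) is dropped.

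## 5. Discussion

For product kernels, not knowing which predictors belong in the kernel costs a factor $\ln p$ in the required HSIC signal, regardless of how many of them there are.

The main limitation is computation. The proof of Theorem 1 allows Step 3 to be restricted to any family of sets, even a data-dependent one, on the event that the family contains $\mathcal D^*$. A known bound $d\ge s$ thus reduces the search to at most $(p+1)^d$ sets. A general fast algorithm seems unlikely, since noisy parities of fixed order $s$ have constant oracle signal, and the known algorithms for them take time $p^{\Omega(s)}$; see [18].

We have not treated unbounded distance kernels, estimated Mahalanobis kernels, slices at sample quantiles, or approximate knockoffs. The constants are not optimized, and we make no claim about numerical performance.

## Appendix. Proofs

### A.1. Proof of Lemma 1

Let $B$ be symmetric with zero diagonal and Frobenius norm at most one. Let $g$ be a standard normal vector, with sign vector $\eta$. Then $\mathrm E(g^\top Bg\mid\eta)=(2/\pi)\eta^\top B\eta$. The eigenvalues $b_k$ of $B$ satisfy $\sum b_k=0$ and $\sum|b_k|^r\le1$ for $r\ge2$. By Jensen's inequality,
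$$\mathrm Ee^{\pm\eta^\top B\eta/4}\le\prod_k\Big(1\mp\frac{\pi b_k}4\Big)^{-1/2}\le\exp\Big\{\frac12\sum_{r\ge2}\frac{(\pi/4)^r}r\Big\}<2. \tag{6}$$

Fix $R\subseteq S$ and put
$$N_R^2=\sum_{i\ne l}(\Delta_{il}M_{S,R})^2,\qquad Z_R=\sum_{\alpha\in J\setminus R}\ \sum_{i\ne l}\frac{\Delta_{il}L_\alpha\,\Delta_{il}M_{S,R}}{N_R}.$$
For each $\alpha$, the summands form a symmetric matrix $B_\alpha$ with zero diagonal. Its Frobenius norm is at most one, since $|\Delta_{il}L_\alpha|\le1$.

Take independent random signs $\eta_{i\alpha}$ for $i\le m$ and $\alpha\in J\setminus R$. Exchange $X_{i\alpha}$ and $X_{i\alpha}'$ whenever $\eta_{i\alpha}=-1$. This preserves the law of the data, because $\alpha\notin\mathcal D^*$. It leaves every $\Delta_{il}M_{S,R}$ unchanged, because $\alpha\notin R$. It multiplies $\Delta_{il}L_\alpha$ by $\eta_{i\alpha}\eta_{l\alpha}$. Hence $Z_R$ has the law of $\sum_{\alpha\in J\setminus R}\eta_\alpha^\top B_\alpha\eta_\alpha$. Conditioning on the data and applying (6) gives
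$$\mathrm E\cosh(Z_R/4)\le2^{|J|}. \tag{7}$$

By (4),
$$m(m-1)\sum_{\alpha\in J}\hat H(L_\alpha,K_{S,\alpha})=2\,\mathrm E_R(N_RZ_R).$$
Also $\mathrm E_RN_R^2=m(m-1)\hat v(S)$. The Cauchy–Schwarz inequality therefore gives
$$\Big|\sum_{\alpha\in J}T_\alpha(S)\Big|\le\tfrac14(\mathrm E_RZ_R^2)^{1/2}.$$
The function $x\mapsto\cosh\sqrt x$ is increasing and convex on $[0,\infty)$, as its power series has positive coefficients. Thus $\cosh\{\sum_{\alpha\in J}T_\alpha(S)\}\le\mathrm E_R\cosh(Z_R/4)$, and (7) finishes the proof. ∎

### A.2. Proof of Theorem 2

Fix $S$ with $|S\setminus\mathcal D^*|=j\ge1$. By Lemma 1 and Markov's inequality, $S$ is self-supporting with probability at most $2^{j+1}e^{-jt}$.

The set $\mathcal D^*$ has at most $(s+1)^{rj}$ subsets of size at most $rj$. So at most $2(s+1)^{rj}p^j/j!$ such sets $S$ violate the asserted inequality. Summing over $j$ bounds the failure probability by $4(e^x-1)$, where $x=2p(s+1)^re^{-t}$. This is at most $8x$ if $x\le1$, and the claim is trivial if $x>1$. ∎

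### A.3. A deviation bound

We use the following consequence of the exponential inequality for degenerate U-statistics [10, 12]. Let $\xi_i$ be iid, and let $f$ be bounded and symmetric with $\mathrm Ef(x,\xi_1)=0$ for all $x$. For $t\ge1$, with probability at least $1-Ce^{-t}$,
$$\Big|\sum_{i\ne l}f(\xi_i,\xi_l)\Big|\le C\Big[mt(\mathrm Ef^2)^{1/2}+m^{1/2}t^{3/2}\sup_x\{\mathrm Ef^2(x,\xi_1)\}^{1/2}+t^2\|f\|_\infty\Big]. \tag{8}$$

**Lemma 2.** *Let $(a_i,b_i)$, $i\le m$, be iid pairs in the unit balls of two separable Hilbert spaces. Put $h=\|\mathrm E(a_1\otimes b_1)\|^2$ and $\gamma^2=\mathrm E\langle b_1,b_2\rangle^2$. Let $\hat h$ be the average of $\langle a_i,a_l\rangle\langle b_i,b_l\rangle$ over $i\ne l$. For $t\ge1$, with probability at least $1-Ce^{-t}$,*
$$|\hat h-h|\le h/2+C(t/m)(\gamma+t/m).$$

*Proof.* Let $\zeta_i=a_i\otimes b_i$, with mean $\mu$ and covariance operator $\Gamma$. Since $0\preceq\Gamma\preceq\mathrm E(\zeta_1\otimes\zeta_1)$, we have $\|\Gamma\|_{\rm HS}^2\le\mathrm E\langle\zeta_1,\zeta_2\rangle^2\le\gamma^2$. Write
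$$\hat h-h=\frac2m\sum_i\langle\zeta_i-\mu,\mu\rangle+\frac1{m(m-1)}\sum_{i\ne l}\langle\zeta_i-\mu,\zeta_l-\mu\rangle.$$
The summands in the first term are bounded by $2\sqrt h$ and have variance at most $\gamma h$. By Bernstein's inequality, with probability at least $1-2e^{-t}$, that term has absolute value at most $C\{(\gamma ht/m)^{1/2}+\sqrt h\,t/m\}$.

For the second term, $\mathrm Ef^2\le\gamma^2$, $\sup_x\mathrm Ef^2(x,\zeta_1)\le4\gamma$ and $\|f\|_\infty\le4$. So (8) bounds it by $C\{\gamma t/m+\gamma^{1/2}(t/m)^{3/2}+(t/m)^2\}$. The arithmetic–geometric mean inequality gives the result. ∎

For kernels $F,G$ with feature maps $\phi,\psi$, take $a_i=\{\phi(\mathbf W_i)-\phi(\mathbf W_i')\}/\sqrt2$, and define $b_i$ likewise from $\psi$. These vectors have norm at most one, because kernels take values in $[0,1]$. Then $\hat h=\hat H(F,G)$, $h=H(F,G)$ and $\gamma^2=H(G)$.

### A.4. Proof of Theorem 1

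Suppose that $\mathcal D^*$ is self-supporting and that the event of Theorem 2 holds with $r=1$. Maximality gives $|\hat{\mathcal D}|\ge s$, so $|\hat{\mathcal D}\setminus\mathcal D^*|\ge|\mathcal D^*\setminus\hat{\mathcal D}|$. Theorem 2 then forces $\hat{\mathcal D}\subseteq\mathcal D^*$, and the two sets are equal. It remains to show that $S=\mathcal D^*$ is self-supporting with probability at least $1-C(s+1)e^{-t}$. We may assume $s\ge1$.

*Part (a).* By (4) and the convexity of $H$,
$$H(K_{S,\alpha})\le2\,\mathrm E_RH(M_{S,R})=2\{H(K_S)+\mathrm E_RH(M_{S,R}-K_S)\}\le2\sigma^2.$$
Also $\operatorname{var}_R(\Delta_{il}M_{S,R})\le4\beta$, so $\hat v(S)\le\hat H(K_S)+4\beta$.

Apply Lemma 2 to $(K_S,K_S)$ and to the $s$ pairs $(L_\alpha,K_{S,\alpha})$. With probability at least $1-C(s+1)e^{-t}$, for all $\alpha\in S$,
$$\sqrt{\hat v(S)}\le C(\sigma+t/n),\qquad \hat H(L_\alpha,K_{S,\alpha})\ge h_\alpha^\circ/2-C(t/n)(\sigma+t/n).$$
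For large $C_1$ the last bound is positive, which also forces $\hat v(S)>0$. Since $\sqrt{m(m-1)}\ge n/4$, we obtain $T_\alpha(S)\ge(C_1/2-C)t/(32C)$. This is at least $t$ for a sufficiently large $C_1\ge1$.

*Part (b).* Take $C_2=3C_1$. As $h_\alpha^\circ\le1$, the hypothesis gives $t/n\le1$. Hence $\sigma+t/n\le3$, and (a) holds.

*Part (c).* Put
$$\Lambda_\alpha=\frac1s\sum_{j\in(S\cup\{0\})\setminus\{\alpha\}}L_j.$$
This is an average of $s$ kernels, and $K_{S,\alpha}=e^{-1}e^{\Lambda_\alpha}$. Expanding the exponentials gives
$$K_{S,\alpha}\succeq e^{-1}\Lambda_\alpha,\qquad K_S\succeq e^{-1}K_{S,\alpha},\qquad K_S\succeq\frac{e^{-2}}s\sum_{\alpha\in S}L_\alpha. \tag{9}$$
Let $\tau_\alpha^2=H(K_{S,\alpha})$. By (2), (9) and (C2), $\tau_\alpha^2\ge e^{-2}\kappa/s$. In particular, $\sigma>0$.

We have $0\le1-k_j\le1/s$. Changing whether $j$ belongs to $R$ therefore changes $M_{S,R}$ by at most $2/s$, and the Efron–Stein inequality gives $\beta\le1/s$. Also $|K_S-K_{S,\alpha}|\le1/s$. Since $\kappa\le1$,
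$$\sigma\le\tau_\alpha+2s^{-1/2}\le7\kappa^{-1/2}\tau_\alpha.$$
Consequently, for every $\alpha\in S$,
$$h_\alpha^\circ=u_\alpha^\circ H(L_\alpha)^{1/2}\tau_\alpha\ge u_\alpha^\circ\kappa\sigma/7\ge C_3\sigma t/(7n). \tag{10}$$
By (2), (9) and (10),
$$\sigma^2\ge H(K_S)\ge\frac{e^{-2}}s\sum_{\alpha\in S}H(L_\alpha,K_S)\ge e^{-3}\min_{\alpha\in S}h_\alpha^\circ\ge\frac{C_3\sigma t}{141n}.$$
Take $C_3=\max(141,14C_1)$. Then $\sigma\ge t/n$, and (10) implies (a). ∎

Corollary 1 follows by substituting the two thresholds into parts (b) and (c).

### A.5. Proof of Proposition 1

By Section 2.1, $X_\alpha$ is not independent of $(Y,\mathbf X_{\mathcal D^*\setminus\{\alpha\}})$. Gaussian kernels are characteristic [17], so $h_\alpha^\circ>0$ for the product Gaussian kernel. The scaled kernel dominates a positive multiple of that kernel in the order $\succeq$, so (2) gives positivity for it too.

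Now let $k$ be a kernel acting on a coordinate that is independent of all the coordinates in $L_\alpha$ and in a kernel $K$. Then $H(L_\alpha,Kk)=H(L_\alpha,K)\,\mathrm Ek$. The function $\dot Kk$ is doubly centered, and
$$\mathrm E\{(Kk)(\dot Kk)\}=\mathrm E(\dot Kk)^2=H(K)\,\mathrm Ek^2.$$
The Cauchy–Schwarz inequality gives $H(Kk)\ge H(K)\,\mathrm Ek^2$. Adding the coordinates outside $\mathcal D^*$ one at a time proves the claims for the product Gaussian kernel.

For the scaled kernel, write $\Lambda=\Lambda_\alpha$ and $\theta=s/p\le1$. The same argument gives $u_\alpha^*\le\mathrm{HR}(L_\alpha,e^{\theta\Lambda})$. By (2) and the exponential series,
$$H(L_\alpha,e^{\theta\Lambda})\le\theta H(L_\alpha,e^\Lambda),\qquad H(e^{\theta\Lambda})\ge\theta^2H(\Lambda).$$
Since $2e^2<15$, it suffices to prove
$$H(e^\Lambda)^{1/2}\le2e^2H(\Lambda)^{1/2}. \tag{11}$$

Let $g(w)=\mathrm E\Lambda(w,\mathbf W')\in[0,1]$ and $F(w,w')=\exp\{g(w)+g(w')-\mathrm Eg\}$. Then $|e^\Lambda-F|\le e^2|\dot\Lambda|$ and $H(F)^{1/2}\le\operatorname{var}(e^g)\le e^2\operatorname{var}(g)$. If $\mu$ and $\Gamma$ are the mean and covariance of the feature map of $\Lambda$, then
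$$\operatorname{var}(g)=\langle\mu,\Gamma\mu\rangle\le\|\Gamma\|_{\rm HS}=H(\Lambda)^{1/2}.$$
The triangle inequality yields (11). ∎

### A.6. Proof of Theorem 3 and the claims in Example 2

Let $f(x)=xe^{-x^2/2}$. Expanding $e^{xx'}$ shows that $L_j\succeq f(x_j)f(x_j')$. For a standard bivariate normal pair with correlation $\varrho$, a Gaussian integral gives $\mathrm E\{f(X_\alpha)f(X_j)\}=\varrho(4-\varrho^2)^{-3/2}$. So $H(L_\alpha,L_j)\ge\varrho^2/64$. By (9), for any normal law with standard marginals,
$$h_\alpha^\circ\ge\frac1{64es}\sum_{j\in(\mathcal D^*\cup\{0\})\setminus\{\alpha\}}\operatorname{corr}^2(X_\alpha,X_j). \tag{12}$$

Let $X_j=a_jY+(1-a_j^2)^{1/2}\epsilon_j$, where $Y$ and the $\epsilon_j$ are independent standard normal variables. Under $P_0$, take $a_j=2^{-1/2}$ for $j<s$ and $a_j=0$ otherwise. For $b\in\{s,\ldots,p\}$, obtain $P_b$ by changing $a_b$ to $\rho=(350\delta)^{1/2}\le2^{-1/2}$.

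Under $P_b$ we have $\mathcal D^*=\{1,\ldots,s-1,b\}$, and every correlation in (12) is at least $\rho/\sqrt2$. Hence $h_\alpha^\circ\ge\rho^2/(128e)\ge\delta$. Moreover,
$$\mathrm{KL}(P_b^n\|P_0^n)=-\tfrac n2\ln(1-\rho^2)\le350n\delta.$$
Since $|\check{\mathcal D}|\le d$, there is a $b$ for which the event $A=\{b\in\check{\mathcal D}\}$ has $P_0^n(A)\le d/(p-s+1)$. The data processing inequality gives
$$\mathrm{KL}(P_b^n\|P_0^n)\ge P_b^n(A)\ln\{1/P_0^n(A)\}-\ln2,$$
which proves the theorem. ∎

In Example 2, (12) gives $h_\alpha^\circ\ge1/(64es)$. Functions of the two coordinates of a normal pair with correlation $\varrho$ have absolute correlation at most $|\varrho|$ [9]. Applying this to the coordinates of the feature maps gives $H(L_j,L_l)\le\varrho^2$. Hence $H(\Lambda_\alpha)\le2/s$, and (11) yields $u_\alpha^\circ\ge s^{-1/2}/C$.

For necessity, represent the equicorrelated variables through a common normal factor. Let $P_0$ attach $Y,X_1,\ldots,X_{s-1}$ to the factor, and let $P_b$ attach $X_b$ as well. Even if the factor is observed, the divergence is $-(n/2)\ln(1-s^{-1/2})\le ns^{-1/2}$. The preceding argument with $d=s$ shows that consistent selection needs $n$ at least of order $\sqrt s\ln(p/s)$.

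### A.7. Proof of Corollary 2

The kernel is a mixture of three products, so (C1) holds. Let $\phi$ and $\psi$ be the feature maps of $L_\alpha$ and $K=\prod_{j\in\mathcal D^*\setminus\{\alpha\}}L_j$. Let $\Gamma_z$ be their cross-covariance given $Z=z$. Put $d_z=\mathrm E(\phi\mid Z=z)-\mathrm E\phi$ and $v_z=\mathrm E(\psi\mid Z=z)$. Then
$$H(L_\alpha,I)=q^{-2}\sum_z\|d_z\|^2,\qquad H(L_\alpha,IK)=q^{-2}\sum_z\|\Gamma_z+d_z\otimes v_z\|^2.$$
Since $\|v_z\|\le1$, we have $h_{\alpha,z}^\circ=\|\Gamma_z\|^2\le2\|\Gamma_z+d_z\otimes v_z\|^2+2\|d_z\|^2$. Therefore
$$h_\alpha^\circ\ge\frac13H(L_\alpha,L_0)+\frac1{6q^2}\sum_zh_{\alpha,z}^\circ,$$
and Theorem 1(b) applies. ∎

### A.8. Proof of Theorem 4

The law of $Y$ given $(\mathbf X,\tilde{\mathbf X})$ depends only on $\mathbf X_{\mathcal D}$. As in [4], exchanging $X_{i\alpha}$ and $\tilde X_{i\alpha}$ for $\alpha\notin\mathcal D$ therefore preserves the law of the data. With this exchange, the proofs of Lemma 1 and Theorem 2 apply unchanged.

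For the numerator of (5), use Lemma 2 with $a_i=\{\phi(X_{i\alpha})-\phi(\tilde X_{i\alpha})\}/\sqrt2$ and the same $b_i$ as before. Since $\mathrm Ea_i=0$ and $a_i$ is independent of $\mathbf W_i'$, we have $\|\mathrm E(a_i\otimes b_i)\|^2=\tilde h_\alpha$. The proofs of Theorem 1(a) and (b) now apply.

For the last assertion, suppose that $\tilde h_\alpha=0$, and write $\mathbf V=\mathbf X_{\mathcal D\setminus\{\alpha\}}$. The kernel $L_\alpha K_{\mathcal D,\alpha}$ is characteristic, so $(Y,\mathbf V,X_\alpha)$ and $(Y,\mathbf V,\tilde X_\alpha)$ have the same law. Let $f_y(\mathbf V,X_\alpha)=\Pr(Y\le y\mid\mathbf X)$. By (C3) and this equality of laws,
$$\mathrm E\{f_y(\mathbf V,X_\alpha)\mid\mathbf V,\tilde X_\alpha\}=f_y(\mathbf V,\tilde X_\alpha).$$
The variables $f_y(\mathbf V,X_\alpha)$ and $f_y(\mathbf V,\tilde X_\alpha)$ have the same second moment, so they are equal almost surely. By positivity of the density and Fubini's theorem, $f_y$ is almost everywhere a function of $\mathbf V$ alone. This holds for every rational $y$, so $\mathcal D\setminus\{\alpha\}$ is sufficient, a contradiction. ∎

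### A.9. Proof of Proposition 2

Let $\mathbf z_1,\ldots,\mathbf z_N$ be iid $\mathcal N(0,I_n)$, with $N/n^2\to\infty$, and put $\mathbf G=\sum_j\mathbf z_j\mathbf z_j^\top$. By rotation invariance, $\mathbf z_1$ given $\mathbf G$ has the law of $\mathbf G^{1/2}\mathbf U$. Here $\mathbf U$ consists of $n$ coordinates of a uniform point on the unit sphere of $\mathbb R^N$. By [7], for $N\ge n+4$ the law of $\sqrt N\,\mathbf U$ is within $2(n+3)/(N-n-3)$ of $\mathcal N(0,I_n)$ in total variation.

Furthermore, $\mathrm E\|\mathbf G/N-I_n\|_F^2=n(n+1)/N\to0$. When this norm is at most $1/2$, the divergence of $\mathcal N(0,\mathbf G/N)$ from $\mathcal N(0,I_n)$ is at most half its square. By Pinsker's inequality, the law of $(\mathbf z_1,\mathbf G)$ is thus within $o(1)$ of the product of its marginals in total variation.

Apply this to $(\mathbf x_2,\mathbf G_{-1})$. The pair $(\mathbf x_1,\mathbf y)$ is generated from $\mathbf x_2$ and independent randomness, and $\mathbf x_1\perp\!\!\!\perp\mathbf y$. So the law of $(\mathbf x_1,\mathbf y,\mathbf G_{-1})$ is within $o(1)$ of the product $Q$ of its three marginals.

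The same reasoning applies to $(\mathbf x_1,\mathbf y,\mathbf G_{-1}-\mathbf x_3\mathbf x_3^\top)$. Adding $\mathbf x_1\mathbf x_1^\top$ to the last component shows that the law of $(\mathbf y,\mathbf G_{-3})$ is within $o(1)$ of the product of its marginals. As $\mathbf x_3$ is independent of this pair, the law of $(\mathbf x_3,\mathbf y,\mathbf G_{-3})$ is also within $o(1)$ of $Q$. ∎
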